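# Patience and Conservation with Linear Utility and Concave Nonmonotone Growth: The Critical Discount Factor Is 22/27

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Capital theory and fisheries management share the principle that a more patient decision maker leaves more for the future. Proofs of this principle assume that more investment yields more output. Fish populations often violate the assumption, because in a poor year additional spawners can reduce the next generation. This is called *overcompensation*.

Mendelssohn and Sobel (1980), henceforth MS, permit such growth curves. Their Corollary 4.3 shows that a constant escapement is optimal when utility is linear and growth is concave. In their last section, where growth is nondecreasing, they raise the conjecture that reinvestment rises with the discount factor. This paper asks how much of that principle survives when growth is merely concave.

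The answer is a single number. Suppose that the stock is bounded, every growth curve is concave over the whole range of stocks, utility is linear, and the horizon is infinite. Then optimal escapement is nondecreasing in the discount factor on $(0,22/27)$, whatever the curves and their distribution (Theorem 5.1). At each discount factor in $(22/27,1)$, some model with only two curves has an optimal escapement that jumps down (Theorem 6.1). The critical interest rate is $5/22$ per period, or about 5.3% a year if a period is a four-year generation.

The notation follows MS. In period $t$ the stock is $x_t\in X$, the escapement (reinvestment) is $y_t\in Y(x_t)$, and

$$x_{t+1}=s(y_t,D_t),\tag{1.1}$$

where $D_1,D_2,\ldots$ are independent copies of a random variable $D$, and $s$ is measurable. The objective is to maximize $E\sum_{t\ge1}\alpha^{t-1}G(x_t,y_t)$, with $0<\alpha<1$.

We write $a\wedge b$ for $\min(a,b)$, $u'$ for a left derivative, and $u'_+$ for a right derivative. Throughout,

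$$\alpha_*=22/27,\qquad \varepsilon=1-\alpha_*=5/27.$$

## 2. New Features of the Results

The results differ from earlier ones in three ways. First, transitions need not be monotone. For nondecreasing technologies, the effect of patience has been established in various settings by Bewley (1977), Danthine and Donaldson (1981), Dutta (1987), and Amir, Mirman, and Perkins (1991). Light (2021, Theorem 3) treats general Markov decision processes, but requires the next state to be stochastically increasing in the action. When $s(y,d)=d\phi(y)$, as in Reed (1979) and Theorem 4.4 of MS, all curves peak at the same point and their declining parts are never used. When the peak is random, an optimal escapement can lie on the declining part of some curves, and these arguments do not apply.

Second, the reversals occur with one stock, no harvesting costs, and a concave program. Patience is known to have ambiguous effects when extraction requires capital (Farzin 1984; Hannesson 1987) or when there are two stocks (Asheim 2008). The mechanism here is the one behind reswitching (Samuelson 1966): a marginal investment has an early gain and a late loss. An extra spawner adds to the next harvest if the year is good. If the year is bad it depresses the stock, and the loss is felt only when harvesting resumes. Mendelssohn (1982) studies discounting in a random fish population and finds that optimal policies are insensitive to it.

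Third, the restriction on the discount factor is exact and does not depend on the model. The closest precedent for such a statement concerns a different property: the bound $(3-\sqrt5)/2$ for optimal period-three cycles, due to Mitra (1996) and Nishimura and Yano (1996).

## 3. Assumptions

Units are chosen so that $X=[0,1]$ and the price of the harvest is one. Sections 4–6 use the following assumptions.

(3.1) $G(x,y)=x-y$;

(3.2) $Y(x)=[0,x]$ and, for each $d$, $s(\cdot,d)$ is a continuous concave map of $X$ into $X$.

These are (3.5), (3.8), and (3.9) of MS on a bounded state space. Nothing is assumed about the distribution of $D$, differentiability, or $s(0,d)$. Section 7 also considers the following alternative to (3.2), with a parameter $k\ge0$.

(3.3) For some $\bar y\in(0,1]$, $Y(x)=[0,x\wedge\bar y]$. For each $d$, $s(\cdot,d)$ is a continuous concave map of $[0,\bar y]$ into $X$, and $e^{ky}s(y,d)$ is nondecreasing in $y$.

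## 4. Optimal Policies

Let $\mathcal V$ be the set of continuous, concave, nondecreasing, nonnegative functions on $X$, and put $Pu(y)=Eu(s[y,D])$. If $u\in\mathcal V$, then $Pu$ is continuous and concave. By the contraction mapping theorem, the value function $f$ belongs to $\mathcal V$ and satisfies

$$f(x)=\max\{x-y+w(y):y\in Y(x)\},\qquad w=\alpha Pf.\tag{4.1}$$

Let $\Sigma(\alpha)$ be the compact interval of maximizers of $w(y)-y$. Its members are the *optimal escapements*. For $S\in\Sigma(\alpha)$, the policy $A(x)=x\wedge S$ is optimal, and

$$f=w\ \text{ on }[0,S],\qquad f(x)=x-S+w(S)\ \text{ on }[S,1].\tag{4.2}$$

In particular, $f'\ge1$.

For a concave function $u$, define $\Lambda u(x)=xu'(x)$ for $x>0$ and $\Lambda u(0)=0$. If $u\in\mathcal V$, then $0\le\Lambda u\le u$.

**Lemma 4.1.** *If $u\in\mathcal V$, then $\Lambda Pu\le P\Lambda u$.*

*Proof.* Fix $y>0$ and write $x_d=s(y,d)$. Concavity and nonnegativity give $s(\theta y,d)\ge\theta x_d$ for $0<\theta<1$. Hence

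$$\frac{Pu(y)-Pu(\theta y)}{1-\theta}\le E\,\frac{u(x_D)-u(\theta x_D)}{1-\theta}.$$

The last quotient lies in $[0,u(1)]$, so we may let $\theta\uparrow1$. The case $y=0$ is trivial. ∎

The following observation, proved by taking a supremum, will be used twice.

(4.3) Let $\phi$ be bounded and measurable, and let $0<\beta<1$. If at every point either $\phi\le0$ or $\phi\le\beta P\phi$, then $\phi\le0$ everywhere.

Let $\omega=f/f(1)$, so that $0\le\omega\le1$.

**Lemma 4.2.** *$\Lambda f\le\omega$ on $X$.*

*Proof.* Let $S\in\Sigma(\alpha)$. If $x>S$, then $\Lambda f(x)=x\le\omega(x)$, because $f$ is concave and nonnegative. On $[0,S]$, (4.2) and Lemma 4.1 give $\Lambda f-\omega\le\alpha P(\Lambda f-\omega)$. Now apply (4.3). ∎

## 5. Effects of the Discount Factor

**Theorem 5.1.** *Assume* (3.1) *and* (3.2). *If $0<\alpha<\beta<22/27$, then*

$$\max\Sigma(\alpha)\le\min\Sigma(\beta).\tag{5.1}$$

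The proof needs three lemmas. Fix $\alpha<\beta<1$ and $S\in\Sigma(\alpha)$. The functions $f$, $w$, and $\omega$ continue to refer to $\alpha$. By the contraction mapping theorem, there is a unique $M\in\mathcal V$ with

$$M(x)=\max\{N(y):0\le y\le x\wedge S\},\qquad N=w+\beta PM.\tag{5.2}$$

Let $y_0$ be the least maximizer of the concave function $N$ on $[0,S]$. Then $M(x)=N(x\wedge y_0)$.

If $y_0=S$, then $M$ is proportional to the gain in value when $\alpha$ rises to $\beta$ and the escapement is held at $S$. The maximization in (5.2) makes $M$ concave and monotone before we know that $y_0=S$.

**Lemma 5.1.** *If $y_0=S$, then $S\le\min\Sigma(\beta)$.*

*Proof.* Let $\delta=\beta/\alpha-1$ and $\tilde f=f+\delta M$. Then

$$\beta P\tilde f=(1+\delta)w+\delta(N-w)=w+\delta N.$$

On $[0,S]$, $w(y)-y$ is nondecreasing and $N$ is strictly increasing. Thus $\beta P\tilde f(y)-y$ is strictly increasing there, and (4.2) gives

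$$\tilde f(x)=\max\{x-y+\beta P\tilde f(y):0\le y\le x\wedge S\}.$$

Suppose $S'\in\Sigma(\beta)$ and $S'<S$. The value function for $\beta$ then solves the same equation, so by contraction it equals $\tilde f$. But $S'$ does not maximize $\beta P\tilde f(y)-y$, a contradiction. ∎

Let $m=M/f(1)$ and $c=m(y_0)=\max m$. On $[0,y_0]$,

$$m=\omega+\beta Pm,\qquad \beta P\omega=(\beta/\alpha)\,\omega\ge\omega.\tag{5.3}$$

**Lemma 5.2.** *On $[0,y_0]$,*

$$\max\{0,\ \Lambda M-\Lambda f\}\le m-(1+c)\omega,\tag{5.4}$$

$$m\le\omega+\beta c,\qquad m\le(1+\beta/\alpha)\,\omega+\beta^2c.\tag{5.5}$$

*Proof.* Let $h=m-c\omega$. On $[0,y_0]$, (5.3) and Lemma 4.1 give

$$h\ge\omega+\beta Ph,\qquad \Lambda M\le\Lambda f+\beta P\Lambda M.$$

By Lemma 4.2, $\Lambda M-h\le\beta P(\Lambda M-h)$ there. Above $y_0$ we have $\Lambda M=0\le c(1-\omega)=h$. Therefore (4.3) yields $0\le\Lambda M\le h$ on $X$. On $[0,y_0]$, both $0$ and $\Lambda M-\Lambda f$ are consequently at most $\beta Ph\le h-\omega$. This is (5.4).

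The first inequality in (5.5) follows from (5.3). It extends to all of $X$, because above $y_0$ the function $m$ is constant and $\omega$ is nondecreasing. Substituting it in (5.3) gives the second inequality. ∎

The next lemma is elementary, and it is the source of the constant $22/27$.

**Lemma 5.3.** *Let $a,c,\gamma,\Delta$ be nonnegative numbers. Put $\rho=\varepsilon c$, $r=(1+\alpha_*)\rho$, and $Q=ca-\Delta$. Suppose that $Q>0$ and*

$$a+\Delta+\rho\le\alpha_*,\qquad \Delta\ge\rho(a+\gamma)-\gamma,\qquad \Delta\ge r(a+\gamma)-2\gamma.\tag{5.6}$$

*Then*

$$Q\le\varepsilon+a+\gamma\min\{2,1/Q\}.\tag{5.7}$$

*Proof.* The hypotheses give $a>0$ and $0<\rho<\alpha_*$. Multiplying $(a,\gamma,\Delta)$ by a factor greater than one preserves the last two conditions in (5.6), and it preserves any violation of (5.7). We may therefore assume that $a+\Delta=a_2$, where $a_2=\alpha_*-\rho$.

Hold $c$ fixed and regard the following as affine functions of $a$:

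$$Q(a)=(c+1)a-a_2,\qquad R(a)=Q(a)-a-\varepsilon=ca-1+\rho,$$

$$\ell_1(a)=\frac{(1+\rho)a-a_2}{1-\rho},\qquad \ell_2(a)=\frac{(1+r)a-a_2}{2-r}.$$

By (5.6), $\gamma\ge\max\{\ell_1(a),\ell_2(a)\}$. We must prove $R\le2\gamma$ and $QR\le\gamma$. Both are trivial unless $a$ exceeds the zero $a_0=(1-\rho)/c$ of $R$, so let $a_0<a\le a_2$.

Expansion gives

$$\rho(2-r)\,\ell_2(a_0)=\varepsilon-\alpha_*^2\rho(1-\rho)\ge\frac{5}{27}-\frac{121}{729}>0.\tag{5.8}$$

Since $3r^2-4r+2>0$, the slope of $2\ell_2$ satisfies $2(1+r)/(2-r)>3r=(245/243)c>c$. Hence $R(a)\le2\ell_2(a)\le2\gamma$.

For the other inequality, let $t=(1-\rho)/\varepsilon>1$. Then $c=27/5-t$ and $a_2=\varepsilon(t-1)$. Define

$$a_1=a_2\,\frac{27+22t}{54+17t}.$$

Substitution gives

$$\ell_1(a_1)=\ell_2(a_1)=\frac{Q(a_1)}{1+t}=\frac{22ca_2}{54+17t}>0,\qquad \ell_1(a_2)=\frac{Q(a_2)}{t}>0,$$

and

$$\frac1{1+t}-R(a_1)=\frac{22(t-3)^2(5t^2+13t+11)+66t+9}{27(1+t)(54+17t)}>0,$$

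$$\frac1t-R(a_2)=\frac{(t-3)^2(5t+3)}{27t}\ge0.\tag{5.9}$$

Together with (5.8), these relations show that $QR\le\ell_2$ at $a_0$ and $a_1$, and that $QR\le\ell_1$ at $a_1$ and $a_2$. The quadratic $QR$ is convex. Thus $QR\le\ell_2$ between $a_0$ and $a_1$, and $QR\le\ell_1$ between $a_1$ and $a_2$. These two intervals cover $[a_0,a_2]$, so $Q(a)R(a)\le\gamma$. ∎

*Proof of Theorem 5.1.* By inserting finitely many discount factors between $\alpha$ and $\beta$, we may assume

$$\beta/\alpha-1\le\alpha_*^2-\beta^2.\tag{5.10}$$

Take $S=\max\Sigma(\alpha)$. By Lemma 5.1, it suffices to derive a contradiction from $y_0<S$. In that case

$$w'_+(y_0)\ge1,\qquad N'_+(y_0)\le0.\tag{5.11}$$

If $y_0=0$, then $M$ is constant, so $N-w$ is constant, contrary to (5.11). Hence $0<y_0<1$.

Let $x_d=s(y_0,d)$, and let $\sigma_d$ be the right derivative of $s(\cdot,d)$ at $y_0$. Let $\nu$ be $\beta$ times the distribution of $D$, and let

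$$B=\{d:\sigma_d<0,\ x_d\le y_0\}.$$

In the integrals below, functions on $X$ are evaluated at $x_d$. Define

$$F=\int\omega\,d\nu,\quad \gamma=\int_B\omega\,d\nu,\quad a=\int_B(1-\omega)\,d\nu,\quad \Delta=\int_B(c-m)\,d\nu.$$

Then $\nu(B)=a+\gamma$ and $Q=ca-\Delta=\int_B(m-c\omega)\,d\nu$. We show that these numbers satisfy (5.6) and violate (5.7).

Since $\omega\le1$, we have $a\le\beta-F$. From (5.3) at $y_0$, we have $c\le F+\beta c-\Delta$. Thus

$$1-F\ge1-\beta+a,\qquad a+\Delta+(1-\beta)c\le\beta.\tag{5.12}$$

The second inequality implies the first condition in (5.6). On $[0,y_0]$ we have $\omega\le m\le c$, so (5.5) and (5.10) give

$$m\le\omega+\alpha_*c,\qquad m\le2\omega+\alpha_*^2c.$$

Integration over $B$ gives the other two conditions in (5.6).

It remains to use (5.11). Let $u\in\mathcal V$. If $\sigma_d\ge0$, then $\sigma_d\le x_d/y_0$, so the right derivative of $u(s[\cdot,d])$ at $y_0$ lies in $[0,\Lambda u(x_d)/y_0]$. If $\sigma_d<0$, that derivative equals

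$$\sigma_du'(x_d)=-\theta_d\,\Lambda u(x_d)/T,\qquad\text{where } T=1-y_0,\quad \theta_d=-\sigma_dT/x_d.$$

Here $x_d>0$ and $0<\theta_d\le1$, because $0\le s(1,d)\le x_d+\sigma_dT$. Right derivatives commute with the expectation, since uniformly bounded concave functions have uniformly bounded slopes near an interior point.

Let $\gamma_0=\int_B\theta_d\,\Lambda f\,d\nu$. Lemma 4.2 gives $0\le\gamma_0\le\gamma$. The same lemma and the first part of (5.11) give

$$1\le\beta(Pf)'_+(y_0)\le\frac{F-\gamma}{y_0}-\frac{\gamma_0}{T}.$$

After multiplication by $y_0=1-T$, this becomes

$$T\ge1-F+(\gamma-\gamma_0)+\gamma_0/T.\tag{5.13}$$

Since $\Lambda M$ vanishes above $y_0$, (5.11) also gives

$$0\ge N'_+(y_0)\ge1-\frac1T\int_B\theta_d\,\Lambda M\,d\nu.\tag{5.14}$$

By (5.4), the integral is at most $\gamma_0+Q-\gamma$. Therefore $Q\ge T+(\gamma-\gamma_0)\ge T>0$. Combining this with (5.13) and (5.12), we obtain

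$$Q\ge1-\beta+a+2(\gamma-\gamma_0)+\gamma_0/Q>\varepsilon+a+\gamma\min\{2,1/Q\}.$$

This contradicts Lemma 5.3. ∎

## 6. Reversals with Two Growth Curves

Say that a model has a *reversal at $\alpha_0$* if there are $K<H$ such that $\Sigma(\alpha)=\{H\}$ for all $\alpha$ slightly below $\alpha_0$ and $\Sigma(\alpha)=\{K\}$ for all $\alpha$ slightly above it.

All the examples come from one family. Let $D=1$ with probability $1-q$ and $D=2$ with probability $q$. For $0<K<H<1$, $0\le\sigma\le L$, and $\kappa>0$, let

$$s(y,1)=\min\{Ly,\ LK+\sigma[(y\wedge H)-K]\},\qquad s(y,2)=\min\{y,\ K-\kappa(y-K)\}.\tag{6.1}$$

Both curves are concave and vanish at zero. Write $v=\alpha(1-q)$ and $z=\alpha q$.

**Lemma 6.1.** *Assume* (3.1). *Suppose that the curves* (6.1) *take values in $X$, that $Ls(H,2)\ge H$, and that $vL+z>1$. Then $w'>1$ on $(0,K)$, $w$ is nonincreasing above $H$, and on $(K,H)$ its slope is*

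$$\Phi(\alpha)=v\left(\sigma-\frac{\kappa Lz}{1-z}\right).\tag{6.2}$$

*Hence $\Sigma(\alpha)=\{H\}$ if $\Phi(\alpha)>1$, and $\Sigma(\alpha)=\{K\}$ if $\Phi(\alpha)<1$.*

*Proof.* Since $f'\ge1$, we have $w'\ge vL+z>1$ on $(0,K)$. Above $H$, both curves are nonincreasing, and so is $w$. Thus $\Sigma(\alpha)\subseteq[K,H]$. By (4.2), $f=w$ on $[0,K]$ and $f'=1$ above $H$.

For $H/L<y<K$, we have $f(y)=vf(Ly)+zf(y)$, so $f'(y)=vL/(1-z)$. For $K<y<H$, we have $s(y,1)>H$ and $H/L<s(y,2)<K$. Differentiating $w$ gives (6.2). ∎

**Theorem 6.1.** *For every $\alpha_0\in(22/27,1)$, there are $q\in(0,1)$ and $L\in(4,9)$ such that the model with*

$$s(y,1)=\min\{Ly,1\},\qquad s(y,2)=\min\{y,(1-y)/8\}$$

*has, under* (3.1) *and* (3.2), *a reversal at $\alpha_0$. The escapement falls from $1/L$ to $1/9$.*

*Proof.* This is (6.1) with $K=1/9$, $H=1/L$, $\sigma=L$, and $\kappa=1/8$. If $4<L<9$, then $K<H$ and $Ls(H,2)=(L-1)/8\ge H$. Moreover,

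$$\Phi(\alpha)=\frac{(1-q)L}{q}\,\psi(\alpha q),\qquad \psi(z)=z-\frac{z^2}{8(1-z)},\qquad \psi'(z)=\frac98-\frac1{8(1-z)^2}.$$

Thus $\psi(2/3)=1/2$, and $\psi'<0$ on $(2/3,1)$.

Given $q$, choose $L$ so that $\Phi(\alpha_0)=1$. At $q=2/(3\alpha_0)$ this gives $L=4/(3\alpha_0-2)$, which lies in $(4,9)$ precisely when $22/27<\alpha_0<1$. For slightly larger $q$, we still have $4<L<9$, and now $\Phi'(\alpha_0)<0$. Also $vL>\Phi=1$ at $\alpha_0$, so Lemma 6.1 applies near $\alpha_0$. ∎

For example, let $q=3/4$ and $L=25/4$. Then $\Phi(\alpha)>1$ exactly when $675\alpha^2-1184\alpha+512<0$. The optimal escapement is $0.16$ at $\alpha=0.95$ and $1/9$ at $\alpha=0.99$, a fall of about 31%.

The fall does not depend on the kinks. The Bernstein polynomials of these two curves map $X$ into $X$, vanish at zero, are strictly concave for large degree, and converge uniformly. By contraction, the corresponding value functions also converge uniformly. At two fixed discount factors just below and just above $\alpha_0$, the optimal escapements therefore converge to $1/L$ and $1/9$.

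## 7. Extensions

### *Limited Overcompensation*

Assumption (3.3) bounds the proportional rate at which extra spawners can reduce recruitment, and it requires concavity only up to a ceiling on escapement. Each $k$ has its own exact threshold. The case $k=0$ is the known result for monotone growth.

**Theorem 7.1.** *Let $\alpha_k=2/(1+\sqrt{1+k})$.*

(a) *Assumptions* (3.1) *and* (3.3) *imply* (5.1) *whenever $0<\alpha<\beta<\alpha_k$.*

(b) *For $k>0$ and every $\alpha_0\in(\alpha_k,1)$, some model with two curves satisfies* (3.1) *and* (3.3) *and has a reversal at $\alpha_0$.*

*Proof.* Now $Pu$ and $w$ are defined on $[0,\bar y]$. Section 4 and Lemmas 5.1 and 5.2 remain valid with the same proofs, as does Lemma 6.1 when $H\le\bar y$.

(a) Suppose $y_0<S$, and use the notation in the proof of Theorem 5.1. Again $y_0>0$. The derivations of (5.11) and (5.12) are unchanged, and neither uses (5.10). Assumption (3.3) gives $\sigma_d\ge-kx_d$, so in place of (5.14) we have $1\le k\int_B\Lambda M\,d\nu$. By (5.4) and Lemma 4.2, the integral is at most $Q\le ca$. By (5.12), $a+(1-\beta)c\le\beta$. Hence

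$$1\le kca\le\frac{k\beta^2}{4(1-\beta)},$$

contrary to $\beta<\alpha_k$. Thus $y_0=S$, and Lemma 5.1 applies.

(b) Differentiation of (6.2) gives

$$\alpha\Phi'(\alpha)=\Phi(\alpha)-\kappa L\,\frac{vz}{(1-z)^2}.\tag{7.1}$$

Take $q=1/(2-\alpha_0)$. At $\alpha_0$,

$$\frac{vz}{(1-z)^2}=\frac{\alpha_0^2}{4(1-\alpha_0)}>\frac1{\theta^2k}$$

for some $\theta\in(0,1)$. Put $L=\theta/K$, $\kappa=\theta kK$, $H=2K$, and $\bar y=3K$. Then $\kappa L=\theta^2k$.

Choose $\sigma>0$ so that $\Phi(\alpha_0)=1$; this choice does not depend on $K$. By (7.1), $\Phi'(\alpha_0)<0$. For small $K$, we have $\sigma\le L$, and the hypotheses of Lemma 6.1 hold near $\alpha_0$. The logarithmic derivative of $s(\cdot,2)$ on $(0,\bar y]$ is then at least $-\theta k/(1-2\kappa)\ge-k$, so (3.3) holds. ∎

### *The Consumption Horizon and Nonlinear Utilities*

Let $A_n(x)$ be the optimal escapement when $n$ periods remain. Section 5 of MS proves $A_n\le A_{n+1}$ for nondecreasing growth. No amount of discounting restores this inequality for all concave growth curves. Nor does any amount of discounting extend Theorem 5.1 to all concave utilities.

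**Theorem 7.2.** *Let $0<\alpha_0<1$.*

(a) *Some model with two curves satisfies* (3.1) *and* (3.2) *and has $A_3(1)<A_2(1)$ at the discount factor $\alpha_0$.*

(b) *Some model with two curves satisfies* (3.2), *has $G(x,y)=g(x-y)$ with $g$ concave and strictly increasing, and has an infinite-horizon optimal escapement from $x=1$ that jumps down as $\alpha$ rises through $\alpha_0$.*

*Proof.* (a) Take $q=1/2$, $s(y,1)=\min\{Ly,1\}$, and $s(y,2)=\min\{y,(1-y)/L\}$. Thus $K=1/(L+1)$ and $H=1/L$. Let $L_0>0$ solve $\alpha_0(L_0-1/L_0)=2$, take $L>L_0$, and put $p=\alpha_0(L+1)/2>1$.

Let $f_n$ be the $n$-period value function, so that $f_1(x)=x$. For $n=1,2$, the function $\alpha_0Pf_n$ has slope at least $p$ below $K$ and is nonincreasing above $H$. On $(K,H)$, the slope of $\alpha_0Pf_1$ is $\alpha_0(L-1/L)/2>1$, so $A_2(1)=H$.

It follows that $f_2'=p$ below $K$ and $f_2'=1$ above $H$. The slope of $\alpha_0Pf_2$ on $(K,H)$ is therefore $\alpha_0(L-p/L)/2$. This is less than one when $L$ is close to $L_0$, and then $A_3(1)=K$.

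(b) In (6.1), take $q=1/2$, $L=1/(4K)$, $\kappa=K$, and $H=2K$. Choose $\eta\in(0,1)$ smaller than the value of $vz/[4(1-z)^2]$ at $\alpha_0$, and choose $\sigma$ so that $\Phi(\alpha_0)=\eta$. By (7.1), $\Phi'(\alpha_0)<0$. For small $K$, Lemma 6.1 applies near $\alpha_0$ and both curves are bounded by $1/2$.

Let $g(u)=\min\{u,\ 1/2+\eta(u-1/2)\}$. After the first period the stock never exceeds $1/2$, so the continuation value is the function $w$ of Lemma 6.1. From $x=1$, marginal utility is $\eta$ for all $y\le H$. The optimal escapement is therefore $H$ when $\Phi(\alpha)>\eta$ and $K$ when $\Phi(\alpha)<\eta$. ∎
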